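# How Often Must a High-Dimensional Diffusion Be Sampled? A Square-Root Threshold for Repeated Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations per path are needed to learn a sparse drift from independent trajectories of a $d$-dimensional diffusion. The unknown part of the drift is an $s$-sparse, $\ell_1$-bounded combination of $p$ Lipschitz fields, which have size at most $\sqrt d$ at the origin and satisfy a restricted eigenvalue condition. Each of $N$ paths starts at the origin and is recorded at $n$ equidistant times in $(0,1]$. For unit volatility and $p\le d/2$, the worst-case threshold is $n\asymp\sqrt{sd}$, up to a factor $\sqrt{\log d}$. Above it, polynomially many paths suffice. Below it, we construct models in which no polynomial number does. With a known state-dependent volatility and $n=o(\sqrt{d/\log d})$, this failure occurs for two drifts that differ by at least one at every point. Above the threshold, for unit volatility, $d\gtrsim s\log(ep/s)$ and $N$ beyond an explicit polynomial, we show that the worst-case minimax rate is $(1+\sqrt s\,d/n)\sqrt{s\log(ep/s)/N}$.

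## 1 INTRODUCTION

An experimenter who studies a stochastic system can collect more trajectories, or record each trajectory more often. We ask when the first option can replace the second. The trajectories solve

$$\mathrm dX_t=b_\theta(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,\qquad X_0=0,\qquad b_\theta=\phi_0+\sum_{k=1}^p\theta_k\phi_k,\tag{1}$$

where $W$ is a Brownian motion in $\mathbb R^d$. The fields $\phi_k$ and the volatility $\sigma$ are known, and $\theta$ is $s$-sparse. We see $N$ independent paths on a grid of step $1/n$ in $[0,1]$.

Bayraktar and Dion-Blanc [2026] analyse the Lasso in this model. Up to logarithms, their $\ell_2$ error bound is

$$\sqrt{ds/N}+d\sqrt{s^3/n},\qquad\text{for }N\gtrsim sd^2p^2.\tag{2}$$

The second term does not decrease with $N$, and it is small only if $n\gg s^3d^2$. It comes from the Euler approximation, so one might expect an exact likelihood to remove it. We show that, for unit volatility, it can be removed down to $n\approx\sqrt{sd}$. Below that frequency no method can remove it with polynomially many paths.

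**Related work.** Amorino et al. [2025] prove the ergodic counterpart of (2) and discuss whether the condition on the step can be relaxed. Dexheimer and Jeszka [2026] reduce the discretisation error for Ornstein–Uhlenbeck processes. The lower bounds of Bento et al. [2011], Dexheimer and Strauch [2024] and Nakakita [2025] concern continuous observation, so they do not measure the cost of sampling.

Classical aliasing of linear drifts [Phillips, 1973] uses rotations with Lipschitz constant of order $n$, which are excluded here. The closest antecedent of our construction is due to Schötz and Siebel [2024]. They perturb a constant-speed ordinary differential equation periodically without changing its sampled flow. Yi et al. [2026] obtain a related grid obstruction for time-dependent velocity fields. We borrow the idea of acting between observation times. For an autonomous diffusion, however, Brownian fluctuations expose such a perturbation, and cancelling its mean effect is not enough. We cancel its effect on the cumulants up to an arbitrary order, while preserving the restricted eigenvalue condition on the observation grid itself.

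**Our Contribution.** All results are under the assumptions of Section 2.1.

- **Superpolynomial Lower Bound:** For $\sigma=I_d$, $p\le d/2$ and $n=o(\sqrt{sd})$, there are models that require more than $d^m$ paths, for every fixed $m$ (Theorem 3.1(a)).
- **Diffusion Coefficient:** For a suitable known, smooth and elliptic $\sigma$, and $n=o(\sqrt{d/\log d})$, the same holds for two drifts that are separated everywhere (Theorem 3.1(b)).
- **Sharpness of the Threshold:** For $\sigma=I_d$ and $n\gtrsim\sqrt{sd\log d}$, a new estimator converges at rate $N^{-1/2}$ with no additive discretisation term, once $N$ exceeds an explicit polynomial (Corollary 3.5).
- **Minimax Rate:** In that range, and for $d\gtrsim s\log(ep/s)$, sampling multiplies the usual sparse rate by $1+\sqrt s\,d/n$ in the worst case, up to absolute constants (Corollary 3.7).

**Organisation of the paper.** Section 2 gives the assumptions and the estimator. Section 3 states the results, and Section 4 discusses their limits. The longer proofs are in Appendix A.

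## 2 MODEL AND ESTIMATION METHOD

The data are $X^{(j)}_{t_i}$ for $0\le i\le n$ and $1\le j\le N$, where $t_i=i\Delta$ and $\Delta=1/n$. The law of one sampled path is $\mathbb Q^n_\theta$.

### 2.1 ASSUMPTIONS AND NOTATIONS

We write $|\cdot|$ for the Euclidean norm and $\Phi=(\phi_1,\dots,\phi_p)$. The positive constants $c,C,C_0$ are absolute unless stated otherwise, and $C_0$ is sufficiently large.

**Assumption 1** (Lipschitz)**.** *For $0\le k\le p$, the field $\phi_k$ is $1$-Lipschitz and $|\phi_k(0)|\le\sqrt d$.*

**Assumption 2** (Sparsity)**.** *The parameter lies in $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}$, where $1\le s\le p$.*

**Assumption 3** (Ellipticity)**.** *The volatility is smooth, its first two derivatives are bounded by $1$, and $I_d\le\sigma\sigma^T\le2I_d$.*

**Assumption 4** (Identifiability)**.** *For all $\theta\in\Theta$, all $n'\ge1$ and all $v$ in the cone $\mathcal C=\{v:\|v\|_1\le8\sqrt s\,|v|\}$,*
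$$\frac1{n'}\sum_{i=0}^{n'-1}\mathbb E_\theta|\Phi(X_{i/n'})v|^2\ge\frac18|v|^2 .$$

A *model* $\mathsf M$ is a choice of $(\phi_0,\Phi,\sigma)$ satisfying these assumptions. Its minimax error is

$$\mathcal R_{n,N}(\mathsf M)=\inf\Big\{\rho>0:\ \inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta(|\widehat\theta-\theta|\ge\rho)\le\tfrac14\Big\}.$$

We let $\mathcal R^*_{n,N}$ be the supremum of $\mathcal R_{n,N}(\mathsf M)$ over models with $\sigma=I_d$ and given $(d,p,s)$.

**Remark 2.1.** *Up to the sign convention for the drift, our models satisfy the regularity and identifiability assumptions of Bayraktar and Dion-Blanc [2026], with their $\gamma=1$ and any $\ell<1/8$. Our lower bounds therefore apply to their setting. The bounds on $\phi_k(0)$ and $\|\theta\|_1$ are additional normalisations, which give $\mathrm{Lip}(b_\theta)\le2$ and $|b_\theta(0)|\le2\sqrt d$. Our upper bound uses Assumption 4 only for $n'=n$ and $2s$-sparse $v$.*

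For fields $f,g$, possibly depending on the time index, put

$$\langle f,g\rangle_{n,N}=\frac1{nN}\sum_{j=1}^N\sum_{i=0}^{n-1}(f_i\cdot g_i)(X^{(j)}_{t_i}),\qquad\langle f,g\rangle_n=\mathbb E_\theta\langle f,g\rangle_{n,N},$$

where $\theta$ is the true parameter. The associated norms are $\|\cdot\|_{n,N}$ and $\|\cdot\|_n$. Finally, set

$$\kappa=1+\frac{\sqrt s\,d}{n},\qquad r=\kappa\sqrt{\frac{s\log(ep/s)}N}.$$

### 2.2 ESTIMATOR

Let $\sigma=I_d$. Write $\mathfrak m_\vartheta(x)$ for the mean at time $\Delta$ of the diffusion with drift $b_\vartheta$ started at $x$. Write $H_hf(x)=\mathbb Ef(x+W_h)$ for Gaussian smoothing. Averaging over a time step damps the high frequencies of the drift, so we amplify them in the dictionary:

$$\Psi_0=\Phi,\qquad\Psi_i=\Phi+K(\Phi-H_{\Delta/K}\Phi)\quad(i\ge1),\qquad K=1+\frac{64sd}n.$$

Define

$$\mathcal Z(\vartheta)=\frac1N\sum_{j=1}^N\sum_{i=0}^{n-1}\Psi_i(X^{(j)}_{t_i})^T\big(X^{(j)}_{t_{i+1}}-\mathfrak m_\vartheta(X^{(j)}_{t_i})\big),$$

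$$\widehat\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}R_{n,N}(\vartheta),\qquad R_{n,N}(\vartheta)=\sup_{0<\|v\|_0\le2s}\frac{|v\cdot\mathcal Z(\vartheta)|}{\|\Phi v\|_{n,N}+|v|}.\tag{3}$$

Here $\mathcal Z$ is a martingale estimating function [Bibby and Sørensen, 1995], and (3) is in the spirit of the Dantzig selector [Candès and Tao, 2007]. The new ingredient is the choice of $\Psi$.

## 3 THEORETICAL STUDY OF THE SAMPLING FREQUENCY

### 3.1 INDISTINGUISHABLE DRIFTS

Let $\mathbf 1_s\in\mathbb R^p$ be the indicator of the first $s$ coordinates, and let $\theta^\pm=\pm\mathbf 1_s/s$.

**Theorem 3.1.** *For every integer $m\ge1$ there is $c_m>0$ such that the following holds for $d\ge1/c_m$. In each case below there is a model, depending on $n$, for which*
$$\mathrm{TV}(\mathbb Q^n_{\theta^+},\mathbb Q^n_{\theta^-})\le d^{-m-1}.\tag{4}$$

*(a) $s\le p\le d/2$ and $n\le c_m\sqrt{sd}$. The model has $\sigma=I_d$.*

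*(b) $s=p=1$ and $n\le c_m\sqrt{d/\log d}$. The model has a state-dependent volatility, and $|b_{\theta^+}(x)-b_{\theta^-}(x)|\ge1$ for every $x\in\mathbb R^d$.*

*In both cases, $\mathcal R_{n,N}(\mathsf M)\ge|\theta^\pm|=s^{-1/2}$ for all $N\le d^m$.*

The proof is in Section A.2. In particular, no estimator has an error bound of the form $C(dpn)^AN^{-\alpha}$, with fixed $A,\alpha>0$, throughout the setting of (2).

The construction uses a function $U$ of the state as a clock, with local variance proportional to $a(U)$. Another coordinate is displaced by $\int G(U)\,\mathrm dt$ between observations. To leading order, the joint cumulants of this displacement and of a crossing time of the clock are multiples of $\int a^{j+k-1}G^k$. When $a$ is not constant, we can adjust any finite number of them independently. This lets us compensate for a change of drift at the observed points.

**Remark 3.2.** *In (a) the clock is the radius of a high-dimensional Brownian motion. On the observation grid, Assumption 4 in the direction $\mathbf 1_s$ holds through the starting point. Part (b) does not rely on this feature, since there the Gram matrix is bounded below pointwise. Its clock is driven by a known constant drift of norm about $\sqrt d$, the norm of a unit drift in each coordinate.*

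### 3.2 HIGH PROBABILITY RANDOM SETS

For the converse, let $\sigma=I_d$ and $w_\vartheta=(\mathfrak m_\theta-\mathfrak m_\vartheta)/\Delta$. When $n\ll sd$, the field $w_\vartheta$ can be much smaller than $b_\theta-b_\vartheta$. The next result shows that $\Psi$ restores the lost signal.

**Theorem 3.3.** *Let Assumptions 1–4 hold with $\sigma=I_d$, and suppose*
$$n^2\ge C_0\,sd\log(en).\tag{5}$$
*Then for all $\theta,\vartheta\in\Theta$,*
$$\langle\Psi(\theta-\vartheta),w_\vartheta\rangle_n\ge\tfrac14\|\Phi(\theta-\vartheta)\|_n^2 .$$

The proof, in Section A.3, compares each step with a reversible diffusion that preserves the current marginal law. To pass to the data, we use three events:

$$\begin{aligned}
\mathcal T_{\rm comp}&=\{\tfrac12\|\Phi v\|_n\le\|\Phi v\|_{n,N}\le2\|\Phi v\|_n\ \text{ for all $2s$-sparse }v\},\\
\mathcal T_{\rm mart}&=\{|v\cdot\mathcal Z(\theta)|\le Cr\|\Phi v\|_n\ \text{ for all $2s$-sparse }v\},\\
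\mathcal T_{\rm mono}&=\{\langle\Psi(\theta-\vartheta),w_\vartheta\rangle_{n,N}\ge\tfrac18\|\Phi(\theta-\vartheta)\|_n^2-\tfrac1N\ \text{ for all }\vartheta\in\Theta\}.
\end{aligned}$$

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, if*
$$N\ge C_0\,s^3\kappa^4\log(2pdN),\tag{6}$$
*then $\mathbb P_\theta(\mathcal T_{\rm comp}\cap\mathcal T_{\rm mart}\cap\mathcal T_{\rm mono})\ge0.9$ for every $\theta\in\Theta$.*

The proof is in Section A.4.

### 3.3 CONVERGENCE RATES

**Corollary 3.5.** *Under Assumptions 1–4, $\sigma=I_d$, (5) and (6), the estimator (3) satisfies $|\widehat\theta-\theta|\le Cr$ with probability at least $0.9$.*

*Proof.* Work on the three events, where $R_{n,N}(\widehat\theta)\le R_{n,N}(\theta)\le Cr$. With $v=\theta-\widehat\theta$,
$$\tfrac18\|\Phi v\|_n^2-\tfrac1N\le\langle\Psi v,w_{\widehat\theta}\rangle_{n,N}=v\cdot(\mathcal Z(\widehat\theta)-\mathcal Z(\theta))\le Cr\|\Phi v\|_n .$$
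Since $r\ge N^{-1/2}$, this gives $\|\Phi v\|_n\le Cr$. Assumption 4 concludes. □

Under (5) we have $\kappa\le2\sqrt d$. So $r$ is at most of the order of the first term of (2), up to logarithms, and (6) depends on $p$ only logarithmically. The next result, proved in Section A.5, shows that $r$ cannot be improved.

**Theorem 3.6.** *Let $n\ge1$, $d\ge C_0s\log(ep/s)$ and $r\le s^{-1/2}$. There is a model with $\sigma=I_d$, $\phi_0=0$ and $\Phi(x)^T\Phi(x)$ independent of $x$, such that $\mathcal R_{n,N}(\mathsf M)\ge cr$.*

**Corollary 3.7.**

1. *If (5) and (6) hold and $d\ge C_0s\log(ep/s)$, then, with absolute constants,*
$$\mathcal R^*_{n,N}\asymp\Big(1+\frac{\sqrt s\,d}n\Big)\sqrt{\frac{s\log(ep/s)}N}.$$
2. *Let $s\le p\le d/2$, and let $N^*$ be the least $N$ with $\mathcal R^*_{n,N}\le1/(2\sqrt s)$. If $n\ge C\sqrt{sd\log d}$, then $N^*\le Cs^3d^2\log d$. If $d\to\infty$ and $n=o(\sqrt{sd})$, then $\log N^*/\log d\to\infty$.*

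*Proof.* Condition (6) implies $r\le s^{-1/2}$, so the first item follows from Corollary 3.5 and Theorem 3.6. In the second item, $n\ge C\sqrt{sd\log d}$ implies (5), and we apply Corollary 3.5 with $\kappa\le2\sqrt d$. The last claim is Theorem 3.1(a), applied for each $m$. □

## 4 CONCLUSION AND LIMITATIONS

For unit volatility and in the ranges above, the worst case has three regimes. Sampling costs only a constant when $n\gtrsim\sqrt s\,d$. For $\sqrt{sd\log d}\lesssim n\lesssim\sqrt s\,d$, it costs a factor $\sqrt s\,d/n$, which more paths can offset. When $n=o(\sqrt{sd})$, polynomially many paths cannot offset it.

A factor $\sqrt{\log d}$ remains in the location of the threshold. The upper bound is proved only for $\sigma=I_d$, and we do not claim that (6) is optimal. The estimator uses $s$ and exact conditional means, and we give no efficient algorithm for it. Finally, the examples of Theorem 3.1 are tuned to a deterministic grid, so the effect of random observation times is left open.

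# Supplementary Material

## A PROOFS

### A.1 TECHNICAL LEMMAS

The first two lemmas concern a clock
$$\mathrm dU_\tau=\mathrm d\tau+\sqrt{2\epsilon\,a(U_\tau)}\,\mathrm dB_\tau,\qquad U_0=u_0,$$
with $\epsilon>0$ small. Put $J_0=(0.3,0.45)$. We use two types of clock, each with an observed process $Y$ and a class of *admissible* smooth functions $G$ with values in $\mathbb R$ or $\mathbb R^2$.

- **Radial clock.** $Y$ is a standard Brownian motion in $\mathbb R^D$ started at $0$, and $U=|Y|^2/D$. Thus $a(u)=u$, $\epsilon=2/D$ and $u_0=0$. Admissible functions vanish on $[1/2,\infty)$.
- **Linear clock.** $Y=U$ and $|u_0|\le1/8$. The function $a:\mathbb R\to[1,2]$ is fixed, smooth and $1$-periodic. It equals $1$ outside $[1/4,1/2]+\mathbb Z$, and is affine and non-constant on $J_0$. Admissible functions are $1$-periodic and supported in $J_0+\mathbb Z$.

Fix $\eta\in[0,4]$. For an admissible $G$ and a constant $\beta$ of the same dimension, let $\mathsf Q(G,\beta)$ be the law of
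$$\Big(Y_1,\ \eta\Big[\beta+\int_0^1G(U_\tau)\,\mathrm d\tau\Big]+\Xi\Big),$$
where $\Xi$ is an independent standard Gaussian vector.

Fix an integer $M\ge10$. For a smooth real function $h$, define the truncated WKB series
$$q[h]=\sum_{l=0}^{M-1}\epsilon^lq_l,\qquad q_0=\mathrm ih,\qquad q_{l+1}=a\Big(\sum_{j=0}^lq_jq_{l-j}-q_l'\Big).\tag{7}$$
The value of $q[h]$ at $u$ depends only on $h$ near $u$. Define the polynomial
$$S_\epsilon[G](\lambda,\xi)=\int_0^{3/4}\big(q[\lambda+\xi\cdot G]-q[\lambda]\big)(u)\,\mathrm du .$$

**Lemma A.1.** *Let $G,\widetilde G$ be admissible. Suppose that their $C^M$ norms, $|\beta|$ and $|\widetilde\beta|$ are at most $C_*$, and that*
$$S_\epsilon[G](\lambda,\xi)+\mathrm i\xi\cdot\beta=S_\epsilon[\widetilde G](\lambda,\xi)+\mathrm i\xi\cdot\widetilde\beta\quad\text{for all }\lambda,\xi .$$
*Then $\mathrm{TV}(\mathsf Q(G,\beta),\mathsf Q(\widetilde G,\widetilde\beta))\le C\epsilon^{M/3-3}$, where $C$ depends only on $M$, $C_*$ and $a$.*

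*Proof.* Let $T$ be the minimum of $1$ and the exit time of $U$ from $(-1,3/4)$. Put $A=\beta+\int_0^TG(U_\tau)\mathrm d\tau$, and define $\widetilde A$ likewise. Let
$$E=\Big\{\sup_{\tau\le1}|U_\tau-u_0-\tau|\le\tfrac1{16}\Big\}.$$
Until this bound is violated, the martingale part of $U$ has bracket at most $4\epsilon$. Hence $\mathbb P(E^c)\le2e^{-c/\epsilon}$. On $E$,
$$T\in[\tfrac9{16},\tfrac{15}{16}],\qquad U_T=\tfrac34,\qquad U_\tau\in[\tfrac58,\tfrac{19}{16}]\ \text{ for }T\le\tau\le1.\tag{8}$$

*Step 1: characteristic functions.* Let $|(\lambda,\xi)|\le R:=\epsilon^{-2/3}$, $h=\lambda+\xi\cdot G$ and $q=q[h]$. By induction, $|q_l|+|q_l'|\le CR^{l+1}$ on $[-1,3/4]$ for $l<M$. By (7), all powers of $\epsilon$ below $M$ cancel in
$$\varrho=\mathrm ih-q+\epsilon a(q^2-q').$$
Each remaining term is $O(\epsilon^lR^{l+1})$ with $l\ge M$, so $|\varrho|\le C\epsilon^{(M-2)/3}$.

Moreover, $\operatorname{Re}(q_0+\epsilon q_1)=-\epsilon ah^2$, and $\epsilon^lq_l=O(1)$ for $l\ge2$. Thus $\operatorname{Re}q\le C$ on the part of $[-1,3/4]$ where $a\ge0$. It follows that
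$$\mathcal E_\tau=\exp\Big(\mathrm i\int_0^\tau h(U_t)\,\mathrm dt+\int_{U_\tau}^{3/4}q(u)\,\mathrm du\Big)$$
is bounded by $C$ up to time $T$. By Itô's formula its drift is $\varrho(U_\tau)\mathcal E_\tau$. Optional stopping and (8) give
$$\mathbb Ee^{\mathrm i(\lambda T+\xi\cdot A)}=\exp\Big(\int_{u_0}^{3/4}q[\lambda]+S_\epsilon[G](\lambda,\xi)+\mathrm i\xi\cdot\beta\Big)+O(\epsilon^{(M-2)/3}).$$
For the linear clock we used that $G$ vanishes near $[-1/8,1/8]$. So the characteristic functions of $(T,A)$ and $(T,\widetilde A)$ differ by $O(\epsilon^{(M-2)/3})$ on the ball of radius $R$.

*Step 2: smoothing after time $T$.* For the radial clock, let $\nu_t$ be the uniform law on the sphere of radius $\sqrt{3D/4}$, convolved with $\mathcal N(0,(1-t)I_D)$. For the linear clock, let $\nu_t=\mathcal N(7/4-t,\,2\epsilon(1-t))$.

Fix a smooth cutoff $\omega(t,z)\in[0,1]$, compactly supported in $\{1/2\le t\le31/32\}$ and equal to $1$ on $[9/16,15/16]\times\{|z|\le2C_*\}$. For a Borel set $\mathcal B$, put
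$$\Gamma(t,z)=\omega(t,z)\,\big[\nu_t\otimes\mathcal N(\eta z,I)\big](\mathcal B).$$
By (8), on $E$ we have $G(U_\tau)=0$ for $T\le\tau\le1$. For the linear clock we also have $a(U_\tau)=1$ there. For the radial clock, rotation invariance makes the direction of $Y_T$ uniform and independent of the radial path. The strong Markov property therefore gives
$$\mathsf Q(G,\beta)(\mathcal B)=\mathbb E\,\Gamma(T,A)+O(e^{-c/\epsilon}),\tag{9}$$
and likewise for $(\widetilde G,\widetilde\beta)$.

A Gaussian density on $\mathbb R^k$ with complex mean $\mu$ and covariance $\varsigma I_k$, $\operatorname{Re}\varsigma>0$, has $L^1$ norm
$$(|\varsigma|/\operatorname{Re}\varsigma)^{k/2}\exp\big(|\operatorname{Im}\mu|^2/(2\operatorname{Re}\varsigma)\big).$$
For both clocks, $[\nu_t\otimes\mathcal N(\eta z,I)](\mathcal B)$ thus extends holomorphically, with a bound $C$, to the complex $\sqrt\epsilon$-neighbourhood of the support of $\omega$. In the radial case this uses $D\epsilon=2$. Cauchy's estimates give $|\partial^\alpha\Gamma|\le C_\alpha\epsilon^{-|\alpha|/2}$, uniformly in $\mathcal B$. Hence, for every $k$,
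$$|\widehat\Gamma(\zeta)|\le C_k(1+\sqrt\epsilon\,|\zeta|)^{-k}.$$

*Step 3: Fourier inversion.* The variable $\zeta=(\lambda,\xi)$ has dimension at most three, so $\int|\widehat\Gamma|\le C\epsilon^{-3/2}$. The integral over $|\zeta|>R$ is smaller than any power of $\epsilon$, since $\sqrt\epsilon R=\epsilon^{-1/6}$. By Step 1,
$$|\mathbb E\Gamma(T,A)-\mathbb E\Gamma(T,\widetilde A)|\le C\epsilon^{(M-2)/3-3/2}.$$
Together with (9), this proves the lemma. □

The next lemma shows that any prescribed change $(\chi,\beta)$ can be compensated inside a small interval.

**Lemma A.2.** *Consider either clock. Let $J\subset J_0$ be an open interval, $\chi$ a smooth real function and $\beta\in\mathbb R$. There exist $g\in C_c^\infty(J)$ and, for all small $\epsilon$, functions $\gamma_\epsilon\in C_c^\infty(J)$ such that*
$$S_\epsilon[g+\chi+\gamma_\epsilon](\lambda,\xi)+\mathrm i\xi\beta=S_\epsilon[g](\lambda,\xi)\quad\text{for all }\lambda,\xi .$$
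*Each $C^k$ norm of $\gamma_\epsilon$ is bounded uniformly in $\epsilon$.*

*Proof.* By (7), $q_l$ is a polynomial of degree $l+1$ in $\mathrm ih$ and its derivatives, with real coefficients depending on $u$. Its part of top degree is $\mathrm{Cat}_l\,a^l(\mathrm ih)^{l+1}$, where $\mathrm{Cat}_l$ is the Catalan number. For scalar $G$ it follows that
$$S_\epsilon[G](\lambda,\xi)=\sum_{\substack{j\ge0,\ k\ge1\\ j+k\le M}}\mathrm i^{j+k}\epsilon^{j+k-1}\lambda^j\xi^kF_{jk}(\epsilon,G).$$
Each $F_{jk}$ is real, polynomial in $\epsilon$, and a homogeneous polynomial of degree $k$ in $G$. Also
$$F_{jk}(0,G)=\mathrm{Cat}_{j+k-1}\binom{j+k}k\int_0^{3/4}a^{j+k-1}G^k .$$

Choose $g_*\in C_c^\infty(J)$ equal to $e^u$ on an open subinterval $J'$. The derivative of $F_{jk}(0,\cdot)$ at $g_*$ in a direction $\gamma\in C_c^\infty(J')$ is a positive multiple of
$$\int a(u)^{j+k-1}e^{(k-1)u}\gamma(u)\,\mathrm du .$$
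Since $a$ is affine and non-constant on $J'$, the functions $a^{j+k-1}e^{(k-1)u}$ are linearly independent there. So the derivative of $(F_{jk}(0,\cdot))_{j,k}$ is an isomorphism on some finite-dimensional subspace $\mathcal V\subset C_c^\infty(J')$.

Consider the polynomial system
$$F_{jk}(\epsilon,g_*+\delta\chi+\gamma)+\delta\beta\,\mathbb 1_{\{(j,k)=(0,1)\}}=F_{jk}(\epsilon,g_*).$$
It holds at $(\delta,\epsilon,\gamma)=0$. The implicit function theorem gives a bounded solution $\gamma(\delta,\epsilon)\in\mathcal V$ for all small $\delta$ and $\epsilon$. Fix such a $\delta>0$. By homogeneity, $g=g_*/\delta$ and $\gamma_\epsilon=\gamma(\delta,\epsilon)/\delta$ have the required properties. □

The last lemma collects standard estimates. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

**Lemma A.3.** *Let $\mathrm dX=b(X)\mathrm dt+\mathrm dW$, with $b$ $2$-Lipschitz and $|b(0)|\le3\sqrt d$. The process starts at $x$ under $\mathbb E_x$, and at $0$ otherwise. Let $t,h\in(0,1]$.*

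*(i) $\mathbb E|X_t|^4\le Cd^2$ and $\mathbb E_x|X_h-x|^2\le C(dh+h^2|x|^2)$.*

*(ii) If a real path functional $F$ is $\Lambda$-Lipschitz for the uniform norm on $[0,1]$, then $\|F(X)\|_{\psi_2}\le C(\|F(X)\|_{L^2}+\Lambda)$.*

*(iii) $\mathbb E_x\exp(e\cdot(X_h-\mathbb E_xX_h))\le\exp(Ch|e|^2)$ for all $e\in\mathbb R^d$.*

*(iv) If $b$ is smooth with bounded derivatives, the smooth positive density $\mu_t$ of $X_t$ satisfies $\|\nabla\log\mu_t\|_{L^4(\mu_t)}\le C\sqrt{d/t}$.*

*Proof.* Gronwall's lemma gives (i), and shows that $W\mapsto X$ is $C$-Lipschitz for the uniform norm. Gaussian concentration on Wiener space then gives (ii) and (iii).

For (iv) we use the integration by parts argument of Wang [2014]. Perturb $W$ in the adapted direction with derivative $(e-\tau\nabla b(X_\tau)e)/t$ at time $\tau$. The first variation of $X_\tau$ is then $\tau e/t$. Gaussian integration by parts yields
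$$\nabla\log\mu_t(X_t)=-\mathbb E\Big[\frac1t\int_0^t(I-\tau\nabla b(X_\tau))^T\mathrm dW_\tau\ \Big|\ X_t\Big].$$
The inequalities of Jensen and Burkholder conclude. □

### A.2 PROOF OF THEOREM 3.1

Take $M=6m+21$, so that the bound in Lemma A.1 is $C\epsilon^{2m+4}$. In this section constants may depend on $m$.

**Part (a).** Let $D=d-p-1\ge d/3$. Write $x=(y,z,z')\in\mathbb R^D\times\mathbb R\times\mathbb R^p$ and $u(x)=n|y|^2/D$. Take a smooth $\chi$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Apply Lemma A.2 to the radial clock, with $J=J_0$ and $\beta=0$. Put $\varphi=(\chi+\gamma_\epsilon)/2$ and $\alpha=4\sqrt{n/s}$. With $\Pi$ the orthogonal projection onto $\mathbb R\mathbf 1_s$, define
$$\phi_0(x)=\big(0,\ \alpha(g+\varphi)(u(x)),\ 0\big),\qquad\Phi(x)v=\big(0,\ \alpha\varphi(u(x))\,\mathbf 1_s\cdot v,\ v-\Pi v\big).$$

*The assumptions hold.* The fields vary only where $u(x)\le1/2$, and there $|\nabla u|\le2\sqrt{n/D}$. Their Lipschitz constants are thus at most $Cn/\sqrt{sd}$, which is at most $1$ for small $c_m$. Also $|\phi_k(0)|\le2d^{1/4}+1\le\sqrt d$.

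For identifiability, note that
$$|\Phi(x)v|^2=16n\,\varphi(u(x))^2|\Pi v|^2+|v-\Pi v|^2 .$$
Under every $\theta$, the $y$-component is a Brownian motion. For $t\le1/(16n)$, Markov's inequality shows that $u(X_t)\le1/8$ with probability at least $1/2$, and then $\varphi(u(X_t))=1/2$. For every $n'$, at least a fraction $1/(16n)$ of the times $i/n'$, $0\le i<n'$, lie in $[0,1/(16n)]$. So the grid average of $16n\,\mathbb E\varphi(u(X_t))^2$ is at least $1/8$. This proves Assumption 4, for all $v\in\mathbb R^p$.

*The laws are close.* Under $\theta^\pm$, only the coordinate $z$ has a drift. That drift is $\alpha G_\pm(u(x))$, where $G_-=g$ and $G_+=g+\chi+\gamma_\epsilon$. By Brownian scaling, $\sqrt n\,(y,z)$ at time $t_1$ has law $\mathsf Q(G_\pm,0)$ with $\eta=4/\sqrt s$. By Lemma A.1 these two laws are within $C(2/D)^{2m+4}$.

After $t_1$, both drifts vanish unless the clock $U_\tau=u(X_{\tau/n})$ visits $[0,1/2]$. By the formula for the probability that Brownian motion hits a ball, this has probability at most
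$$\mathbb P(U_1<3/4)+(2/3)^{(D-2)/2}\le Ce^{-cD}.$$
Outside that event, all later increments equal those of $W$, which are independent of $X_{t_1}$. Hence (4) holds for large $d$.

**Part (b).** Let $D=d-1$, $u(x)=nx_1/\sqrt D$ and $\epsilon=n/(2D)\le d^{-1/2}$. Apply Lemma A.2 to the linear clock twice, on two disjoint subintervals of $J_0$, with $\chi=0$ and $\beta=1$. Extend the resulting pairs $(g_1,\gamma_1)$ and $(g_2,\gamma_2)$ periodically. With all functions evaluated at $u(x)$, define
$$\sigma=\operatorname{diag}(\sqrt a,1,\dots,1),\qquad\phi_1=\tfrac12(0,1+\gamma_1,1+\gamma_2,0,\dots,0),$$
$$\phi_0=(\sqrt D,g_1,g_2,0,\dots,0)+\phi_1 .$$

*The assumptions hold.* The first two derivatives of these coefficients are $O(n/\sqrt D)$, and $|\phi_0(0)|^2=D+1/2$. At each point at least one of $\gamma_1,\gamma_2$ vanishes, so $|\phi_1|\ge1/2$ everywhere. This gives Assumption 4 and $|b_{\theta^+}-b_{\theta^-}|\ge1$.

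*The laws are close.* Under both parameters, $U_\tau=u(X_{\tau/n})$ is the linear clock. Put $G_-=(g_1,g_2)$, $G_+=G_-+(\gamma_1,\gamma_2)$, $\beta_-=0$ and $\beta_+=(1,1)$. The two components of $G_\pm$ have disjoint supports and $q$ is local. So $S_\epsilon[G_\pm]$ is the sum of the two scalar polynomials, and the hypothesis of Lemma A.1 holds.

Condition on $X_{t_i}$, with $|U_i-i|\le1/8$. By periodicity, the pair formed by $U_{i+1}-i$ and $\sqrt n$ times the next increment of $(x_2,x_3)$ has law $\mathsf Q(G_\pm,\beta_\pm)$, with $\eta=n^{-1/2}$. The other coordinates are independent Brownian motions. The two transition laws are therefore within $C\epsilon^{2m+4}$.

The martingale $U_\tau-\tau$ has bracket at most $2n^2/D$ on $[0,n]$, so $\mathbb P(|U_i-i|>1/8)\le2e^{-D/(256n^2)}$. Summing over the steps,
$$\mathrm{TV}(\mathbb Q^n_{\theta^+},\mathbb Q^n_{\theta^-})\le n\big(Cd^{-m-2}+2e^{-D/(256n^2)}\big)\le d^{-m-1}$$
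for small $c_m$.

**Conclusion.** For $N\le d^m$, the two laws of the full data are within $1/d$. Since $|\theta^+-\theta^-|=2/\sqrt s$, any estimator errs by at least $s^{-1/2}$ with probability at least $(1-1/d)/2$ under one of them. □

### A.3 PROOF OF THEOREM 3.3

Put $b=b_\theta$, $b'=b_\vartheta$, $f=b-b'$, $w=w_\vartheta$ and $\psi=f+K(f-H_{\Delta/K}f)$. The field $f$ is $\Lambda$-Lipschitz, where
$$\Lambda=\|\theta-\vartheta\|_1,\qquad\Lambda^2\le16s\|f\|_n^2.\tag{10}$$
By (5), $d\Delta^2$ is as small as we wish. We prove that, for $t\in\{t_1,\dots,t_{n-1}\}$,
$$\mathbb E(\psi\cdot w)(X_t)\ge\tfrac12\mathbb E|f(X_t)|^2-\Lambda^2\Big(\frac{d\Delta}{2K}+\frac{Cd\Delta^2}t\Big),\tag{11}$$
and that
$$f(0)\cdot w(0)\ge\tfrac12|f(0)|^2-C\Lambda^2d\Delta.\tag{12}$$
After averaging over the grid, the error terms total at most $\Lambda^2(d\Delta/(2K)+Cd\Delta^2\log(en))$. By (10), (5) and the choice of $K$, this is at most $\|f\|_n^2/4$. The theorem follows.

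To prove (11) and (12), we may assume that $b$ and $b'$ are smooth with bounded derivatives. Indeed, mollification does not increase the Lipschitz constants, and $X,f,\psi,w$ converge uniformly as it is removed.

*Step 1: pointwise estimates.* Let $P_h,P_h'$ be the two semigroups and $\mathcal L$ the generator of $P_h$. Let $\nabla$ denote the Jacobian, and put $J_h=\nabla P_h'\mathrm{id}$. Then $\|J_h-I\|_{\rm op}\le Ch$. By Lemma A.3(i), for $h\le\Delta$,
$$(P_h|f|^2)^{1/2}\le CF,\qquad F(x):=|f(x)|+\Lambda(\sqrt{d\Delta}+\Delta|x|).$$
Duhamel's formula reads
$$(P_\Delta-P'_\Delta)g=\int_0^\Delta P_h[(\nabla P'_{\Delta-h}g)f]\,\mathrm dh.\tag{13}$$
Taking $g=\mathrm{id}$ gives
$$w=\frac1\Delta\int_0^\Delta P_hf\,\mathrm dh+\frac1\Delta\int_0^\Delta P_h[(J_{\Delta-h}-I)f]\,\mathrm dh.\tag{14}$$
The second term is at most $C\Delta F$. In particular $|w|\le CF$. Also $|w(0)-f(0)|\le C\Lambda\sqrt{d\Delta}+C\Delta|f(0)|$, which proves (12).

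The first term of (14) is $C\Lambda$-Lipschitz. For the second we use the bound $\|\nabla P_hg\|_{\rm op}\le Ch^{-1/2}(P_h|g|^2)^{1/2}$, which follows from the Bismut–Elworthy–Li formula [Elworthy and Li, 1994]. We obtain
$$\|\nabla w\|_{\rm op}\le C(\Lambda+\sqrt\Delta\,F).\tag{15}$$

Each semigroup commutes with its generator, the fact underlying the moment conditions of Hansen and Scheinkman [1995]. Hence $\mathcal LP_\Delta\mathrm{id}=P_\Delta b$ and $\mathcal LP'_\Delta\mathrm{id}=P'_\Delta b'+J_\Delta f$. Subtracting,
$$\Delta\,\mathcal Lw=(P_\Delta f-f)+(P_\Delta-P'_\Delta)b'-(J_\Delta-I)f.$$
By (13) with $g=b'$,
$$|\Delta\,\mathcal Lw-(P_\Delta f-f)|\le C\Delta F.\tag{16}$$

*Step 2: a reversible comparison.* Let $\mu=\mu_t$. For the rest of the proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Set
$$\delta=\Delta\sqrt d\,\big(\|f\|+\Lambda/\sqrt t\big).$$
By Lemma A.3(i) and (ii), $\|F\|_{L^4(\mu)}\le C(\|f\|+\Lambda+\Lambda\sqrt{d\Delta})$. Since $\Delta\le t\le1$ and $d\Delta^2\le1$,
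$$\Delta\|F\|\le C\delta,\qquad\Delta\sqrt{d/t}\,\big(\Lambda+\sqrt\Delta\,\|F\|_{L^4(\mu)}\big)\le C\delta.\tag{17}$$

Let $\mathcal L_\mu$ be the generator of $\mathrm dY=\frac12\nabla\log\mu(Y)\mathrm dt+\mathrm dW$. Since $\mu$ is a smooth positive probability density on $\mathbb R^d$, this diffusion is non-explosive and reversible for $\mu$, and $\mathcal L_\mu$ is essentially self-adjoint on $C_c^\infty$ [Bakry et al., 2014, Section 3.2]. Let $\mathsf A\ge0$ be the closure of $-\Delta\,\mathcal L_\mu$, acting componentwise. Its domain contains every smooth $g\in L^2(\mu)$ with $\mathcal L_\mu g\in L^2(\mu)$.

Start $Y$, the original diffusion and a Brownian motion at the same point $X_t$, and drive them by the same noise. By stationarity of $Y$ and Lemma A.3(i) and (iv), their $L^2$ distances after time $h\le\Delta$ are at most $Ch\sqrt{d/t}$. Therefore
$$\|P_hf-e^{-h\mathsf A/\Delta}f\|+\|H_hf-e^{-h\mathsf A/\Delta}f\|\le C\Lambda h\sqrt{d/t}.\tag{18}$$
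Define
$$w_0=\int_0^1e^{-\tau\mathsf A}f\,\mathrm d\tau,\qquad\psi_0=f+K(1-e^{-\mathsf A/K})f.$$
By (14), (17) and (18),
$$\|w-w_0\|+\|\psi-\psi_0\|\le C\delta.\tag{19}$$

Next, $(\mathcal L_\mu-\mathcal L)w=(\nabla w)(\frac12\nabla\log\mu-b)$. Hölder's inequality, Lemma A.3, (15) and (17) give $\Delta\|(\mathcal L_\mu-\mathcal L)w\|\le C\delta$. With (16), this shows that $w$ is in the domain of $\mathsf A$. Since $\mathsf Aw_0=f-e^{-\mathsf A}f$, (16) and (18) also give
$$\|\mathsf A(w-w_0)\|\le C\delta.\tag{20}$$

*Step 3: spectral calculus.* For $z\ge0$ we have $1-e^{-z}\ge z/(1+z)$. Hence
$$\big(1+K(1-e^{-z/K})\big)\frac{1-e^{-z}}z\ge\frac{1+z}{1+z/K}\cdot\frac1{1+z}\ge1-\frac zK .$$
The Lipschitz field $f$ lies in the form domain of $\mathsf A$, and $\|\mathsf A^{1/2}f\|^2=\frac\Delta2\int\|\nabla f\|_{\rm HS}^2\,\mathrm d\mu\le d\Delta\Lambda^2/2$. The spectral theorem gives
$$\langle\psi_0,w_0\rangle\ge\|f\|^2-\frac{d\Delta\Lambda^2}{2K}.$$
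Since $K(1-e^{-z/K})\le z$, self-adjointness, (19) and (20) give
$$|\langle\psi_0,w-w_0\rangle|\le\|f\|\big(\|w-w_0\|+\|\mathsf A(w-w_0)\|\big)\le C\delta\|f\|.$$
Finally, $\|w_0\|\le\|f\|$ and (19) give $|\langle\psi-\psi_0,w\rangle|\le C\delta(\|f\|+\delta)$. Adding the three bounds,
$$\langle\psi,w\rangle\ge\tfrac34\|f\|^2-\frac{d\Delta\Lambda^2}{2K}-C\delta^2 .$$
As $d\Delta^2$ is small, this is (11). □

### A.4 CONTROL OF THE RANDOM SET PROBABILITY

We prove Theorem 3.4. Put $s'=\min(2s,p)$. For one path, write $|f|_X^2=\Delta\sum_{i<n}|f_i(X_{t_i})|^2$. For $2s$-sparse $v$ we have $\|v\|_1\le4\sqrt s\,\|\Phi v\|_n$. Lemma A.3(ii) then gives
$$\big\||\Phi v|_X\big\|_{\psi_2}\le C\sqrt s\,\|\Phi v\|_n.\tag{21}$$
Since $\phi_k$ is $1$-Lipschitz, the $k$-th column of $\Psi_i-\Phi$ satisfies
$$\sup_x|(\Psi_i-\Phi)(x)e_k|\le\sqrt{Kd\Delta}\le8\kappa.\tag{22}$$

#### A.4.1 Compatibility Condition

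Fix $v$. By (21) and Bernstein's inequality, $\|\Phi v\|_{n,N}^2$ is within $\|\Phi v\|_n^2/4$ of its mean, except with probability $2e^{-cN/s^2}$. On each support of size $s'$, take a $1/4$-net of the sphere $\{\|\Phi v\|_n=1\}$ with at most $9^{s'}$ points. The norm of a quadratic form is at most twice its maximum modulus on such a net. A union bound and (6) give $\mathbb P(\mathcal T_{\rm comp}^c)\le0.02$.

#### A.4.2 The Martingale Set

Write $\mathcal Z(\theta)=\mathcal Z^0+\mathcal Z^1$, with weights $\Phi$ and $\Psi_i-\Phi$ respectively. Lemma A.3(iii) and successive conditioning give
$$\mathbb E\exp\big(Nv\cdot\mathcal Z^0-CN\|\Phi v\|_{n,N}^2\big)\le1\quad\text{for all }v.$$
For $2s$-sparse $v$, optimising over multiples of $v$ gives
$$\mathbb P\big(|v\cdot\mathcal Z^0|>x\|\Phi v\|_n,\ \mathcal T_{\rm comp}\big)\le2e^{-cNx^2}.$$
The nets above have at most $e^{Cs\log(ep/s)}$ points in total. So, on $\mathcal T_{\rm comp}$ and outside an event of probability $0.02$, we have $|v\cdot\mathcal Z^0|\le Cr\|\Phi v\|_n$ for all $2s$-sparse $v$.

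By (22) and Lemma A.3(iii), $\mathbb E\exp(cN(\mathcal Z^1_k)^2/\kappa^2)\le2$ for every $k$. Let $S$ be the sum of the $s'$ largest values of $(\mathcal Z_k^1)^2$. By convexity, $\mathbb E\exp(cNS/(s'\kappa^2))\le2p/s'$, so $\mathbb ES\le Cr^2$. With probability $0.98$, therefore, $|v\cdot\mathcal Z^1|\le Cr|v|$ for all $2s$-sparse $v$. By Assumption 4, $\mathbb P(\mathcal T_{\rm mart}^c\cap\mathcal T_{\rm comp})\le0.04$.

#### A.4.3 The Monotonicity Set

Fix $\vartheta\in\Theta$ and put $v=\theta-\vartheta$. By (21), (22), the bound $|w_\vartheta|\le CF$ and Lemma A.3, both $|\Psi v|_X$ and $|w_\vartheta|_X$ have $\psi_2$ norm at most $C\sqrt s\,\kappa\|\Phi v\|_n$. The contribution of one path to $\langle\Psi v,w_\vartheta\rangle_{n,N}$, before division by $N$, thus has $\psi_1$ norm at most $Cs\kappa^2\|\Phi v\|_n^2$. By Theorem 3.3 and Bernstein's inequality,
$$\mathcal D(\vartheta):=\langle\Psi v,w_\vartheta\rangle_{n,N}-\tfrac18\|\Phi v\|_n^2\ge0$$
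except with probability $2\exp(-cN/(s^2\kappa^4))$.

The bound $|w|\le CF$, applied to the pair $(\vartheta,\vartheta')$, gives
$$|w_\vartheta(x)-w_{\vartheta'}(x)|\le C\|\vartheta-\vartheta'\|_1(\sqrt d+|x|).$$
Also $|\Psi_i(x)v|\le C\sqrt K\,\|v\|_1(\sqrt d+|x|)$. So $\mathcal D$ is $\ell_1$-Lipschitz on $\Theta$, with constant $C\sqrt K(d+\|\mathrm{id}\|_{n,N}^2)$. By Markov's inequality this constant is at most $C\sqrt K\,d$ with probability $0.98$.

The set $\Theta$ has an $\ell_1$-net of mesh $c/(Nd\sqrt K)$ and log-cardinality at most $Cs\log(2pdN)$. A union bound and (6) give $\mathbb P(\mathcal T_{\rm mono}^c)\le0.04$. Adding the three probabilities proves Theorem 3.4. □

### A.5 PROOF OF THEOREM 3.6

We use the following case of Theorem 2.5 in Tsybakov [2009]. Suppose that $0$ and $L'\ge2$ other parameters are pairwise at distance at least $2\rho'$. Suppose also that, for each of them, the law of the data has Kullback–Leibler divergence at most $(\log L')/100$ from the law under $0$. Then $\mathcal R_{n,N}\ge\rho'$. Write $r=r_1+r_2$, where
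$$r_1=\sqrt{\frac{s\log(ep/s)}N},\qquad r_2=\frac{sd}n\sqrt{\frac{\log(ep/s)}N}.$$
It suffices to give a model for each term.

*A design matrix.* Let $D=\lfloor d/4\rfloor$ and $L=\lfloor p/s\rfloor$. Choose $L$ disjoint blocks of $s$ indices. Let $v_1,\dots,v_L$ be their indicators divided by $\sqrt s$, and let $\Pi$ be the orthogonal projection onto their span. Let $V\in\mathbb R^{D\times p}$ have independent rows distributed as
$$D^{-1/2}\Big((I-\Pi)\Xi+\sum_l\varepsilon_lv_l\Big),$$
with $\Xi$ standard Gaussian and $\varepsilon_l$ independent signs.

After multiplication by $\sqrt D$, the rows are isotropic and sub-Gaussian with an absolute constant. The matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1] gives
$$\mathbb E\sup_{v\in\mathcal C,\,|v|=1}\big||Vv|-1\big|\le\frac C{\sqrt D}\,\mathbb E\sup_{v\in\mathcal C,\,|v|=1}|\Xi\cdot v|\le C\sqrt{\frac{s\log(ep/s)}D}.$$
We can thus fix $V$ with $\frac12|v|\le|Vv|\le\frac32|v|$ on $\mathcal C$. All entries of $Vv_l$ are $\pm D^{-1/2}$.

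*The term $r_1$.* Take the constant dictionary $\Phi=V$, padded with zeros. This is Gaussian sparse regression, where the bound is classical [Raskutti et al., 2011]. Indeed, there is a $c$-separated set of at least two $s$-sparse unit vectors, with log-cardinality at least $cs\log(ep/s)$. Scale it by a small multiple $\rho$ of $r_1$. The resulting parameters lie in $\Theta$, and their divergences are at most $9N\rho^2/8$.

*The term $r_2$.* We use a rapidly oscillating shear, whose effect averages out as in Taylor [1953]. Write $x=(y,z,z')\in\mathbb R^D\times\mathbb C^D\times\mathbb R^D$, and give any remaining coordinates zero drift. With $\omega=\sqrt{sD}$, put
$$\Phi(x)v=\Big(0,\ \big(e^{\mathrm i\omega y_j}(V\Pi v)_j\big)_{j\le D},\ V(I-\Pi)v\Big).$$
The entries of $V\Pi e_k$ have modulus at most $1/\omega$. So $\phi_k$ is $1$-Lipschitz and $|\phi_k(0)|\le3$. Also
$$|\Phi(x)v|^2=|V\Pi v|^2+|V(I-\Pi)v|^2\ge\tfrac12|Vv|^2 .$$
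Hence the Gram matrix is constant and Assumption 4 holds.

Consider the $2L$ parameters $\pm\rho v_l$, with $\rho=cr_2$. They lie in $\Theta$. Under each of them, $y$ and $z'$ are Brownian motions, and $z_j$ has drift $\pm\alpha e^{\mathrm i\omega y_j}$ with $\alpha=\rho/\sqrt D\le1$.

Condition on the sampled values of $y$. The $nD$ increments of the coordinates $z_j$ are then independent. Each is the sum of a $\mathcal N(0,\Delta I_2)$ vector and an independent term $\pm\alpha\mathcal I$, where $\mathcal I=\int_0^\Delta e^{\mathrm i\omega B_h}\mathrm dh$ for a Brownian bridge $B$. An increment of the bridge over a lag $h$ has variance $h(\Delta-h)/\Delta$, and
$$\int_0^\Delta e^{-\omega^2h(\Delta-h)/(2\Delta)}\,\mathrm dh\le\frac8{\omega^2}.$$
Whatever the endpoints, it follows that $|\mathbb E\mathcal I|\le8/\omega^2$ and $\mathbb E|\mathcal I|^2\le8\Delta/\omega^2$.

Let $\mathcal I'$ be an independent copy of $\mathcal I$, and identify $\mathbb C$ with $\mathbb R^2$. Since $|\mathcal I|\le\Delta$ and $e^x\le1+x+x^2$ for $|x|\le1$, the $\chi^2$ divergence of one increment from $\mathcal N(0,\Delta I_2)$ is
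$$\mathbb Ee^{\alpha^2\mathcal I\cdot\mathcal I'/\Delta}-1\le\frac{\alpha^2|\mathbb E\mathcal I|^2}\Delta+\frac{\alpha^4(\mathbb E|\mathcal I|^2)^2}{\Delta^2}\le\frac{128\,\alpha^2n}{\omega^4}.$$
Summing over increments and paths, the Kullback–Leibler divergence is at most
$$\frac{128\,N\rho^2n^2}{s^2D^2}.$$
Since $\log(2L)$ is at least a constant multiple of $\log(ep/s)$, this is at most $(\log2L)/100$ when $\rho/r_2$ is a small enough constant. The parameters, together with $0$, are $\rho$-separated. Hence $\mathcal R_{n,N}\ge\rho/2$. □
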